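# The Price of Equivariance in Finite Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to model a symmetric density is to push a Gaussian through an equivariant invertible map. Since the target already has the symmetry, the constraint is usually regarded as harmless. We prove that it is not. For common symmetry groups of images and particle systems, we construct a smooth positive invariant density that an ordinary residual flow generates exactly, but that no equivariant bi-Lipschitz map generates. Every equivariant $L$-bi-Lipschitz map has error at least $L^{-C}$, whatever its architecture. Equivariant residual flows need depth $\Theta(\log(1/\varepsilon))$ to reach error $\varepsilon$ on this target, and no target forces an overhead of larger order. The gap persists in high dimension. For $N$ identical particles, equivariant flows need depth $\Theta(\log N)$ to reach total variation $1/2$, while unconstrained flows are exact at constant depth. Steerable convolutional flows lose a fixed number of bits per dimension at every image size. The obstruction comes from nonlinear group actions on Brieskorn spheres.

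## 1 Introduction

An equivariant map pushes an invariant prior to an invariant density. This observation underlies equivariant normalizing flows for particle systems and manifolds (Köhler et al., 2020; Katsman et al., 2021). Bose et al. (2021) brought it to finite architectures. They proved that invariant densities on a compact manifold are related by an equivariant diffeomorphism, and they introduced $G$-residual, $G$-coupling and $G$-autoregressive flows. Their $G$-residual flows used fewer parameters than ordinary residual flows but reached worse likelihoods. They suggested that the Lipschitz and equivariance constraints may interfere during optimization.

A question about representation comes before the one about optimization. *If an ordinary flow generates an invariant density, does an equivariant flow of comparable depth generate it too?*

For regression the analogous question is easy. Averaging an approximant over the group makes it equivariant and increases neither its error nor its Lipschitz constant. For flows this argument fails, because there are many transport maps between two densities and their average is usually not one of them. Existence and universality theorems leave the question open, since they do not control the distortion of the equivariant map.

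**Present work.** We answer the question in the negative and determine the worst-case overhead in fixed dimension. An equivariant flow preserves the subspace fixed by any subgroup. On such a subspace, the high-density regions of the Gaussian are balls. We construct an invariant density whose high-density regions are deformed balls in the ambient space, but whose slices by a fixed subspace have holes. An unconstrained flow can move the subspace, so the holes do not obstruct it. An equivariant flow cannot. Our contributions are the following.

- We construct a smooth invariant density that a finite residual flow generates exactly, and on which every equivariant $L$-bi-Lipschitz map has error at least $L^{-C}$. Gaussian padding does not remove the gap (Theorem 1).
- We prove gaps in likelihood *per dimension* that do not vanish as the system grows, for identical particles (Theorem 2) and for steerable convolutional flows (Theorem 3).
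- We show that every continuous flow with a Lipschitz velocity field that reaches our target must pass through densities that break the symmetry (Corollary 1).
- We prove a matching converse. In fixed dimension, equivariance costs at most a constant factor in depth plus $O(\log(1/\varepsilon))$ layers (Theorem 4).

## 2 Background and Preliminaries

### 2.1 Equivariance and Fixed Subspaces

Let $G$ be a closed subgroup of $O(n)$ acting on $V=\mathbb R^n$. A map $f$ between representations is *equivariant* if $f(gx)=gf(x)$ for all $g$ and $x$. For a subgroup $H$, we write $V^H$ for the subspace of points fixed by $H$. Equivariant maps send $H$-fixed points to $H$-fixed points. The Haar average $\int_G g^{-1}f(gx)\,dg$ of a Lipschitz map $f$ is equivariant and has Lipschitz constant at most $\operatorname{Lip}(f)$.

The letter $\gamma$ denotes the standard Gaussian measure on whichever Euclidean space is in use. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the action and on the fixed target $\nu$ constructed below.

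### 2.2 Normalizing Flows

A bijection $S$ is *$L$-bi-Lipschitz* if $S$ and $S^{-1}$ are $L$-Lipschitz. We always take $L\ge2$, so that constants can be absorbed into powers of $L$.

**Residual Flows.** A *residual layer* is a map $\mathrm{id}+h$ with $\operatorname{Lip}(h)\le1/2$ (Behrmann et al., 2019). We put no other restriction on $h$, so our lower bounds hold at every width. A residual flow of depth $D$ is a composition of $D$ layers, and is $2^D$-bi-Lipschitz. It is *$G$-residual* if every layer is equivariant. We write $\operatorname{depth}(\mu,\varepsilon)$ for the least depth of a residual flow $S$ with $\mathrm{TV}(S_\#\gamma,\mu)\le\varepsilon$. We define $\operatorname{depth}_G(\mu,\varepsilon)$ in the same way using $G$-residual flows.

**Continuous Flows.** A *Lipschitz field* is a time-dependent vector field with $\int(|v_t(0)|+\operatorname{Lip}v_t)\,dt<\infty$. Its *cost* is $\int\operatorname{Lip}v_t\,dt$. Its *flow map* is the solution map over the whole time interval, and is $e^{\rm cost}$-bi-Lipschitz. By Grönwall's inequality, the flow over an interval of cost at most $\log(3/2)$ is a residual layer. Conversely, $\mathrm{id}+h$ is the flow map of $h\circ(\mathrm{id}+th)^{-1}$, $t\in[0,1]$. Thus finite residual flows are exactly the flow maps of Lipschitz fields, and they form a group.

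**Measuring the Error.** We prove our lower bounds in the Wasserstein distance $W_2$. A standard argument, going back to Marton (1986), transfers them to other divergences.

> **Lemma 1.** Let $\mu_1,\mu_2$ be $L$-bi-Lipschitz images of $\gamma$, and put $w=W_2(\mu_1,\mu_2)$. Then both KL divergences between them are at least $w^2/(2L^2)$, and $\mathrm{TV}(\mu_1,\mu_2)\ge1-e^{-w^2/(8L^2)}$.

*Proof.* Talagrand's (1996) inequality $W_2^2(\rho,\gamma)\le2\,\mathrm{KL}(\rho\|\gamma)$ gives $W_2^2(\rho,\mu_i)\le2L^2\,\mathrm{KL}(\rho\|\mu_i)$ for every $\rho$. This proves the first claim. If $m=1-\mathrm{TV}(\mu_1,\mu_2)>0$, take $\rho=\min(\mu_1,\mu_2)/m$. Then $\mathrm{KL}(\rho\|\mu_i)\le\log(1/m)$, so $w\le2L\sqrt{2\log(1/m)}$. ∎

## 3 Non-Existence of Equivariant Bi-Lipschitz Transports

Our construction needs one point near which the group acts like a rotation of finite order about a sufficiently large axis.

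**Definition 3.1.** Let $a\in V$ be nonzero, with stabilizer $H$. Let $W$ be the orthogonal complement of $\mathbb Ra\oplus T_a(Ga)$. We call $a$ a *pivot* if $\dim W^H\ge6$ and $W$ contains an $H$-invariant plane on which $H$ acts through a nontrivial finite group of rotations.

The half-turn $-I$ counts as a rotation. The smallest example is the group generated by $\operatorname{diag}(I_7,-I_2)$ on $\mathbb R^9$. The following actions also have pivots.

- **Images.** Take any nontrivial subgroup of the dihedral group $D_4$, acting on $k\times k$ images with $k\ge4$. A generic image fixed by one involution is a pivot.
- **Permutation representations.** Take any nontrivial permutation group, acting on at least seven channels. Choose $g$ of prime order whose fixed space is maximal among those of nontrivial elements, and let $a$ be generic in that space. Every nontrivial element of $H$ has the same fixed space as $g$, hence the same orbits on coordinates. So $H$ acts freely on a nontrivial cycle of $g$, and $H=\langle g\rangle$. Each channel supplies a fixed line and either a rotated plane or a negated line.
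- **Molecules.** Take $O(3)$ acting on $k\ge4$ labelled points of $\mathbb R^3$. A generic configuration in a plane through the origin is a pivot. Here $H$ is generated by a reflection, whose eigenvalues $+1,-1$ on $W$ have multiplicities $2k-2$ and $k-2$.
- **Identical particles.** Take $S_k$, $SO(3)\times S_k$ or $O(3)\times S_k$ acting on $k\ge5$ points of $\mathbb R^3$. A generic configuration with two coincident points is a pivot.

> **Theorem 1.** Suppose that the action of $G$ has a pivot. There is a $G$-invariant probability measure $\nu$ on $V$, with smooth positive density, such that:
>
> 1. $\nu=T_\#\gamma$ for a finite residual flow $T$.
> 2. For every $G$-equivariant $L$-bi-Lipschitz map $S$, the measure $\mu=S_\#\gamma$ satisfies
> $$\min\{W_2(\mu,\nu),\ \mathrm{TV}(\mu,\nu),\ \mathrm{KL}(\nu\|\mu),\ \mathrm{KL}(\mu\|\nu)\}\ge L^{-C}.$$
> 3. $\operatorname{depth}_G(\nu,\varepsilon)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.
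>
> For any orthogonal representation $V'$, the same holds for the padded target $\nu\otimes\gamma$ on $V\oplus V'$, with constants depending on $\dim V'$.

*Proof sketch.* The ingredients are in §4, and §C.1 assembles them. The density of $\nu$ is comparable to $e^{-u^2/2}$, where $u=|\Psi|$ for a finite residual flow $\Psi$. The function $u$ is invariant, although $\Psi$ is not equivariant. For arbitrarily large $R$, the slice $V^H\cap\{u\le(1-\eta)R\}$ contains a sphere that cannot be contracted in $V^H\cap\{u<R\}$.

Given an accurate equivariant flow, we pull this sphere back to the latent space, shrink it to the origin, and push the contraction forward. The contraction stays in $V^H$ by equivariance. It stays in $\{u<R\}$ because shrinking increases the Gaussian density. This is a contradiction. ∎

**Remark 1.** A smooth equivariant diffeomorphism from $\gamma$ to $\nu$ does exist. The Brenier map is equivariant by uniqueness, and it is a diffeomorphism when both densities are smooth and positive on $\mathbb R^n$ (Cordero-Erausquin & Figalli, 2019). So equivariance and the bi-Lipschitz condition can each be met, but they cannot be met together.

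**Remark 2.** The layers of $T$ are only asserted to be Lipschitz. Mollifying them gives smooth flows of the same depth whose $W_2$ error tends to zero. The separation in $W_2$ therefore holds for smooth layers as well.

## 4 Constructing the Invariant Density

### 4.1 An Invariant Coordinate

The gradient of a smooth invariant function at a point of $V^H$ lies in $V^H$ (Palais, 1979). Hence the slices of its sublevel sets cannot change topology at a point unless that point is critical in the ambient space. We avoid this restriction with a cone singularity that becomes a regular point after a bi-Lipschitz change of coordinates.

> **Proposition 1.** Let $H$ and $W$ be as in Definition 3.1. There are an $H$-invariant, positively $1$-homogeneous Lipschitz function $F:W\to\mathbb R$ and a map $\Phi:W\to W$ such that:
>
> (a) $\Phi$ is the flow map of a positively $1$-homogeneous Lipschitz field. It preserves volume, restricts to a $C^3$ diffeomorphism of $W\setminus\{0\}$, and satisfies $F(\Phi(z))=z_1$.
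>
> (b) The cone $\{y\in W^H:F(y)<0\}$ contains a loop that is nonzero in its first integral homology group.

*Proof sketch.* See §A for the details. A Brieskorn sphere provides an invariant smooth disc in the unit sphere of $W$ whose fixed set retracts onto a punctured lens space. We take $F$ to be negative exactly on the cone over the interior of this disc. Every smooth disc is isotopic to a hemisphere, which makes $F$ a coordinate. Moser's method then corrects the volume. ∎

### 4.2 Deforming the Gaussian

From now on we write $E=V^H$.

> **Proposition 2.** There are a $G$-invariant Lipschitz function $u\ge0$, a constant $\eta\in(0,1)$, and a $G$-invariant probability measure $\nu$ with smooth density $p$, such that:
>
> (a) $\nu=T_\#\gamma$ for a finite residual flow $T$.
>
> (b) $ce^{-u^2/2}\le p\le Ce^{-u^2/2}$, and $\nu\{u\ge t\}\le C\gamma\{|z|\ge t\}$ for all $t$.
>
> (c) For each $R\in\{1,2,4,\dots\}$ there is a continuous map $\sigma_R:\mathbb S^2\to E\cap\{u\le(1-\eta)R\}$ that is not null-homotopic in $E\cap\{u<R\}$.

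*Proof sketch.* See §B for the details. Near the orbit of the pivot, we add a small multiple of $F$ to the Euclidean norm and subtract a narrow bump. This creates a pocket just outside the unit ball, joined to the ball through the cone $\{F<0\}$. In the ambient space, the pocket can be removed by sliding along the coordinate $F$. Inside $E$, the loop from Proposition 1(b) can be capped off both in the ball and in the pocket, and the two caps form $\sigma_1$. We repeat the deformation at every dyadic scale and correct the Jacobian with a heat flow. ∎

Put $\kappa=\max(1,\operatorname{Lip}u)$. Part (b) gives

$$\nu(B(x,r))\ge c\,r^n e^{-(u(x)+\kappa)^2/2}\qquad(x\in V,\ 0<r\le1).\tag{1}$$

### 4.3 The Obstruction

All our lower bounds follow from one statement about equivariant encoders and decoders. It does not require invertibility, and its constant does not depend on the latent dimension.

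> **Proposition 3.** Let $\mathcal Z$ be an orthogonal representation of $H$. Let $f:\mathcal Z\to V$ be $L$-Lipschitz and $\psi:V\to\mathcal Z$ continuous, both $H$-equivariant. Let $X\sim\nu$ and a standard Gaussian $Z\in\mathcal Z$ be jointly distributed, and let $\Omega$ be an event on which $|X-f(Z)|\le1$.
>
> Let $0<\lambda\le1/2$. Suppose that for each $x\in E$ there is an event $A_x$ such that $\mathbb P(A_x)\ge\lambda e^{-(u(x)+\kappa)^2/2}$ and
> $$|X-x|\le1,\qquad|Z-\psi(x)|\le3/L\qquad\text{on }A_x\cap\Omega.$$
> Then $\mathbb P(\Omega^c)\ge\lambda^C$.

*Proof.* Put $m=\lambda e^{-((1-\eta)R+\kappa)^2/2}$, where $R\in\{1,2,4,\dots\}$ is the least value for which

$$\eta R>5\kappa\qquad\text{and}\qquad\nu\{u\ge R-4\kappa\}<m/2.\tag{2}$$

By Proposition 2(b), the ratio $\nu\{u\ge R-4\kappa\}/m$ is at most $C\lambda^{-1}e^{-cR^2}$. So $R^2\le C\log(1/\lambda)$ and $m/4\ge\lambda^C$. Suppose, for a contradiction, that $\mathbb P(\Omega^c)\le m/4$.

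Let $x$ lie in the image of $\sigma_R$. Then $\mathbb P(A_x\cap\Omega)\ge3m/4$. In particular this event is nonempty, so $|f(\psi(x))-x|\le5$. By (2), the segment from $x$ to $f(\psi(x))$ lies in $\{u<R\}$.

We also have $\gamma(B(\psi(x),3/L))\ge3m/4$. The Gaussian measure of a ball does not decrease when its centre moves radially towards the origin (Anderson, 1955). Hence, for $t\in[0,1]$, the event $\{Z\in B(t\psi(x),3/L)\}\cap\Omega$ has probability at least $m/2$. On this event $|X-f(t\psi(x))|\le4$. By (2), it follows that $u(f(t\psi(x)))<R$.

Now move each $x$ along its segment, and then along $f(t\psi(x))$ as $t$ decreases to $0$. This homotopy is continuous, stays in $E$ by equivariance, and ends at the point $f(0)$. It contracts $\sigma_R$ in $E\cap\{u<R\}$, contradicting Proposition 2(c). ∎

## 5 Representation Capabilities of Equivariant Flows

Theorem 1 concerns small errors in a fixed dimension. We now show that the errors accumulate in large systems. Throughout §5.1–5.3, $\nu$ and $T$ are as in Theorem 1. Applying $T$ to each factor generates $\nu^{\otimes N}$ exactly, at a depth independent of $N$.

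### 5.1 Flows on Identical Particles

Let $G\times S_N$ act on $V^N$, with $G$ acting diagonally and $S_N$ permuting the factors. An example is a gas of $N$ identical four-atom molecules under $O(3)\times S_N$. We allow the flow to couple all the particles.

> **Theorem 2.** There is a constant $C$, independent of $N$ and $L$, with the following property. If $N\ge L^C$ and $S$ is a $(G\times S_N)$-equivariant $L$-bi-Lipschitz map of $V^N$, then $\mu=S_\#\gamma$ satisfies
> $$\min\{W_2^2(\mu,\nu^{\otimes N}),\ \mathrm{KL}(\nu^{\otimes N}\|\mu),\ \mathrm{KL}(\mu\|\nu^{\otimes N})\}\ge NL^{-C},$$
> $$\mathrm{TV}(\mu,\nu^{\otimes N})\ge1-\exp(-NL^{-C}).$$
> Moreover, $\operatorname{depth}_{G\times S_N}(\nu^{\otimes N},1/2)=\Theta(\log N)$ as $N\to\infty$.

*Proof sketch.* See §C.2 for the details. Two typical configurations are close after relabelling. A permutation-equivariant Lipschitz map is therefore close to a map that acts on each particle separately. Averaging makes this one-particle map $G$-equivariant, and Proposition 3 applies. ∎

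Thus, at any fixed depth, the law of an equivariant flow is asymptotically singular to the target.

### 5.2 Steerable Convolutional Flows

Let $\Lambda=(\mathbb Z/k\mathbb Z)^d$ be a periodic grid with $N$ sites. Let $G$ act on $\Lambda$ by signed permutations of the axes, possibly trivially, and on fields $x\in V^\Lambda$ by $(gx)_i=g\,x_{g^{-1}i}$. A site can be a pixel carrying steerable channels, or a $4\times4$ patch of an ordinary image. A map $S$ has *receptive radius* $r$ if $S(z)_i$ depends only on the sites within $\ell^\infty$-distance $r$ of $i$.

> **Theorem 3.** For every $L$, $r$ and $d$ there is $c>0$, independent of the grid size, with the following property. Let $S$ be an $L$-bi-Lipschitz map of $V^\Lambda$ with receptive radius $r$, equivariant under translations and under $G$. Then $\mu=S_\#\gamma$ satisfies
> $$\min\{W_2^2(\mu,\nu^{\otimes N}),\ \mathrm{KL}(\nu^{\otimes N}\|\mu),\ \mathrm{KL}(\mu\|\nu^{\otimes N})\}\ge cN$$
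> and $\mathrm{TV}(\mu,\nu^{\otimes N})\ge1-e^{-cN}$.

*Proof sketch.* See §C.3 for the details. The inverse of a local bi-Lipschitz map depends exponentially weakly on distant sites. This lets us apply Proposition 3 at the origin, with the receptive field as the latent space. ∎

The sitewise flow $T$ is translation equivariant. So ordinary convolutional flows have zero excess bits per dimension on this target, while steerable flows of any fixed depth and receptive radius have an excess bounded away from zero.

### 5.3 Continuous Flows

The lower bounds also apply to unconstrained velocity fields that follow a symmetric path.

> **Corollary 1.** Let a Lipschitz field of cost $\ell$ transport $\gamma$ along a path $(\rho_t)_{t\in[0,1]}$ of $G$-invariant measures. Then $\rho_1$ satisfies the bounds of Theorem 1(2) with $L=\max(2,e^\ell)$. In particular, every Lipschitz field that transports $\gamma$ to $\nu$ passes through a non-invariant measure.

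*Proof.* For each $g$, the field $g^{-1}v_t(g\,\cdot)$ solves the continuity equation for the same path. By linearity, so does the Haar average, whose cost is at most $\ell$. Solutions of the continuity equation for a Lipschitz field are unique (Ambrosio et al., 2008, §8.1). Hence the equivariant flow map of the averaged field pushes $\gamma$ to $\rho_1$. ∎

For an invariant target, isotropic diffusion models prescribe invariant paths. So does flow matching with straight interpolation and the independent or optimal coupling.

### 5.4 A Matching Upper Bound

> **Theorem 4.** Let $G\subset O(n)$ be any closed subgroup, and let $\mu$ be a $G$-invariant probability measure with density $q$. Let $K\ge2$ and $0<\varepsilon\le1/2$. If $\mu\{x:|x|>K\text{ or }q(x)>K\}\le\varepsilon$, then
> $$\operatorname{depth}_G(\mu,2\varepsilon)\le C_n\log(K/\varepsilon).$$
> Consequently, every invariant $\mu$ with a density satisfies
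> $$\operatorname{depth}_G(\mu,8\varepsilon)\le C_n\big(\operatorname{depth}(\mu,\varepsilon)+\log(1/\varepsilon)\big).$$
> Here $C_n$ depends only on $n$.

*Proof sketch.* See §D for the details. After we discard a little mass, the Brenier map is bi-Lipschitz with a constant polynomial in $K/\varepsilon$. Its displacement interpolation splits into logarithmically many residual steps. We extend each step to $V$ and average it over $G$. ∎

Theorem 1 shows that the term $\log(1/\varepsilon)$ cannot be replaced by anything of smaller order.

**Remark 3.** Theorem 4 gives universality of $G$-residual flows for invariant densities without padding. We do not use Theorem 3 of Bose et al. (2021), whose proof checks equivariance only for the composite map on $V\times\{0\}$. If every layer must be equivariant and $G$ acts trivially on the padding, that statement fails for $G=\{\pm1\}$ and the map $x\mapsto-x$ of $\mathbb R$. Indeed, the first component of each residual vanishes on $\{x=0\}$, so no layer can change the sign of $x$.

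## 6 Related Work

Katsman et al. (2021) and Bose et al. (2021) prove that equivariant flows or diffeomorphisms suffice for smooth invariant densities on closed manifolds. They do not compare their distortion with that of unconstrained maps. Chen et al. (2024) establish advantages of equivariant fields for score and flow matching, where averaging over the group is an orthogonal projection. Corollary 1 uses the same averaging. For regression, Siegel et al. (2026) show that several equivariant architectures match the approximation rates of unconstrained networks. Ông & Bökman (2026) find a loss of expressivity in equivariant attention, but it is specific to the architecture and, for finite groups, disappears when heads are added. Dym et al. (2024) give topological obstructions to continuous canonicalization. We know of no earlier result that separates equivariant from unconstrained bi-Lipschitz transport to an invariant density.

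Lower bounds on the distortion of generative maps are known for mismatched supports (Cornish et al., 2020), separated modes (Salmona et al., 2022) and heavy tails (Tam et al., 2026). These apply to all maps, equivariant or not, so they cannot give such a separation.

Several of our ingredients are classical. Cyclic actions on spheres with lens spaces as fixed sets are standard examples in transformation groups (Brieskorn, 1966; Bredon, 1972). Our volume corrections use the method of Moser (1965) and the heat flow of Kim & Milman (2012), in the spirit of Fathi et al. (2024). Theorem 4 combines optimal transport (Brenier, 1991; McCann, 1997) with touching paraboloids (Caffarelli & Cabré, 1995). Bartlett et al. (2018) study factorization into near-identity maps, and Kong & Chaudhuri (2021) obtain logarithmic depth bounds in maximum mean discrepancy under additional assumptions.

## 7 Conclusion

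The Lipschitz and equivariance constraints interfere already at the level of representation. An invariant density can be the exact output of a finite flow while equivariant flows need unbounded depth to approximate it. In fixed dimension, for actions with a pivot, the worst-case additive overhead is $\Theta(\log(1/\varepsilon))$. In large systems the overhead appears at constant error and as a gap in bits per dimension.

Our results have limits. The obstruction lies in regions of low probability and the constants are not optimized, so we do not claim that it explains any measured likelihood gap. The padding statement concerns the joint target $\nu\otimes\gamma$, and says nothing about models that match only its first marginal. Finally, some actions have no pivot, including a single hyperplane reflection, $SO(3)$ on labelled points, and actions that are free away from the origin. We leave these cases open.

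## A Existence of the Invariant Coordinate

We use three classical results.

1. For exponents $a_j\ge2$, the link of $\sum_{j=0}^3y_j^{a_j}=0$ in $\mathbb C^4$ is homeomorphic to $\mathbb S^5$ if $\prod(1-\omega_0\omega_1\omega_2\omega_3)=1$. The product runs over all $a_j$-th roots of unity $\omega_j\ne1$ (Brieskorn, 1966; Milnor, 1968, Theorems 8.5 and 9.1).
2. A smooth homotopy $5$-sphere is diffeomorphic to $\mathbb S^5$ (Smale, 1962; Kervaire & Milnor, 1963).
3. Any two smoothly embedded closed discs of full dimension in a sphere are related by an ambient isotopy (Palais, 1960).

*Proof of Proposition 1.* Put $m=\dim W\ge8$.

**Step 1: an invariant disc.** Write $W=\mathbb C\oplus\mathbb C^3\oplus W'$ as an orthogonal sum of representations. Here $H$ acts on the first summand through the full group of $k$-th roots of unity, with $k\ge2$, and trivially on the second. Put $q=k+1$ and

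$$\Sigma=\{y\in\mathbb C^4:\ y_0^k+y_1^q+y_2^2+y_3^2=0,\ |y|=1\}.$$

This is an $H$-invariant submanifold of the unit sphere $\mathbb S(W)$. Since $k$ and $q$ are coprime, the product in the first classical result equals

$$\lim_{t\to1}\frac{(t^{kq}-1)(t-1)}{(t^k-1)(t^q-1)}=1.$$

So $\Sigma$ is diffeomorphic to $\mathbb S^5$. Its fixed set $\Sigma^H=\Sigma\cap\{y_0=0\}$ is the link of the $A_{q-1}$ surface singularity. This is a lens space with $H_1=\mathbb Z/q$.

Remove from $\Sigma$ a small open geodesic ball centred on $\Sigma^H$. What remains is an invariant smooth closed $5$-disc $\Delta$. The set $(\operatorname{int}\Delta)^H$ is a lens space with a ball removed, so it also has $H_1=\mathbb Z/q$.

Choose a smooth invariant function $\omega\ge-1$ on $\Sigma$, with regular value $0$, such that $\Delta=\{\omega\le0\}$. In an invariant tubular neighbourhood of $\Sigma$ in $\mathbb S(W)$, write points as $(x,v)$ with $x\in\Sigma$ and $v$ normal. For small $\epsilon$, set

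$$\mathbb D=\{(x,v):\omega(x)+|v|^2/\epsilon^2\le0\}.$$

This invariant set is a smooth closed disc. To see this, identify a neighbourhood of $\Delta$ with a ball in $\mathbb R^5$, so that $\Delta$ is the unit ball and $\omega=(|x|^2-1)\omega_1$ with $\omega_1>0$ smooth. Trivialize the normal bundle isometrically over this ball. Then $(x,v)\mapsto(x,v/(\epsilon\sqrt{\omega_1}))$ identifies $\mathbb D$ with the closed unit ball of $\mathbb R^{m-1}$.

Let $F$ be a smooth invariant function on $\mathbb S(W)$ that equals $\omega+|v|^2/\epsilon^2$ near $\mathbb D$ and is positive off $\mathbb D$. Then $0$ is a regular value. Extend $F$ to $W$ by homogeneity of degree one. The cone $\{F<0\}\cap W^H$ retracts onto $(\operatorname{int}\Delta)^H$, which proves (b).

**Step 2: straightening.** Choose an isotopy $\varphi_t$ of $\mathbb S(W)$ with $\varphi_0=\mathrm{id}$ and $\varphi_1(\{\theta_1\le0\})=\mathbb D$. The functions $\theta_1$ and $F\circ\varphi_1$ have the same sign and the same regular zero set. Hence $\varrho=\theta_1/(F\circ\varphi_1)$ is smooth and positive. The maps

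$$r\theta\mapsto r\varrho(\theta)^t\varphi_t(\theta)$$

form an isotopy whose generator is $1$-homogeneous and smooth off the origin, hence Lipschitz. Its endpoint $\Phi_0$ satisfies $F(\Phi_0(z))=z_1$.

**Step 3: correcting the volume.** The Jacobian $J=\det D\Phi_0$ is positive, $0$-homogeneous and smooth off the origin. Write $z=(z_1,z')$ and put

$$Y(z)=(0,z')\int_0^1\big(J(z_1,\tau z')-1\big)\tau^{m-2}\,d\tau.$$

The derivatives of order $j$ of $z\mapsto J(z_1,\tau z')$ are $O(\tau^{-j}|z|^{-j})$. Since $m\ge8$, the $1$-homogeneous field $Y$ is $C^3$ off the origin, and

$$\operatorname{div}Y=\int_0^1\partial_\tau\big[\tau^{m-1}(J(z_1,\tau z')-1)\big]\,d\tau=J-1.$$

Let $J_t=1+t(J-1)$, and let $M_t$ be the flow of $-Y/J_t$. This field is $1$-homogeneous and Lipschitz, and it preserves $z_1$. Moreover,

$$\tfrac{d}{dt}M_t^*(J_t\,dz)=M_t^*\big((J-1-\operatorname{div}Y)\,dz\big)=0.$$

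Thus $\Phi=\Phi_0\circ M_1$ preserves volume and satisfies (a). ∎

## B Construction of the Invariant Density

*Proof of Proposition 2.* Normalize the pivot so that $|a|=1$. By the slice theorem (Bredon, 1972), for small $r_0$ the formula

$$x=(1+s)\,g\,\frac{a+y}{|a+y|},\qquad|s|<\tfrac14,\quad[g,y]\in G\times_H\{y\in W:|y|<r_0\},$$

parametrizes an invariant open tube $\mathcal T$ diffeomorphically. The function $s=|x|-1$ and all $H$-invariant functions of $y$ are well defined and $G$-invariant on $\mathcal T$. Over a chart of $G/H$ with coordinates $\xi$ and a smooth section into $G$, the triple $(\xi,s,y)$ gives smooth coordinates on $\mathcal T$. For finite $G$ there is no variable $\xi$.

Call a map *good* if it has the following two properties. It is the flow map of a Lipschitz field compactly supported in $\mathcal T$, and its Jacobian determinant agrees almost everywhere with a Lipschitz function. That function is then bounded above and away from zero. Compositions of good maps are good.

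**Step 1: adding $F$ to the norm.** Choose $r_1<\min(r_0,1/4)$ and a smooth cutoff $\chi(s,|y|)\in[0,1]$, compactly supported in $\mathcal T$ and equal to $1$ on $Q=\{|s|\le r_1,\ |y|\le r_1\}$. Put

$$u_0=|x|+\delta\chi F(y),\qquad\Psi_0(x)=x+\delta\chi F(y)\,x/|x|.$$

Fix $\delta>0$ so small that $\Psi_0$ is a residual layer and $|\Psi_0|=u_0$. Its Jacobian $(u_0/|x|)^{n-1}(1+\delta F\,\partial_s\chi)$ is Lipschitz, so $\Psi_0$ is good.

**Step 2: subtracting a bump.** Choose $r_2>0$ such that every trajectory of the field generating $\Phi$ that ends in $\{|y|\le r_2\}$ stays in $\{|y|\le r_1\}$. Let $\zeta$ be a smooth radial function on $W$ that equals $1$ near $0$ and vanishes for $|y|\ge r_2$. Let $\beta$ be smooth and supported in $(0,2)$, with $\beta(1)=2$. For $0<\eta<r_1/2$, define the invariant functions

$$b=\eta\,\beta(s/\eta)\,\zeta(y),\qquad u_*=u_0-b.$$

We claim that, for small $\eta$, there is a good map $\Psi_*$ with $|\Psi_*|=u_*$.

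Take a smooth partition of unity $\rho_1,\dots,\rho_l$ on $G/H$, with compact supports in charts as above. Put $u_j=u_0-(\rho_1+\dots+\rho_j)b$. In the $j$-th chart substitute $y=\Phi(z)$. For $\tau\in[0,1]$, the function $k_\tau=u_{j-1}-\tau\rho_jb$ is given on $Q$ by

$$k_\tau=1+s+\delta z_1-c_\tau(\xi)\,\eta\,\beta(s/\eta)\,\zeta(\Phi(z)),\qquad0\le c_\tau\le1.$$

The function $\zeta\circ\Phi$ is $C^3$, because it is constant near the origin. For small $\eta$ we therefore have $\partial_{z_1}k_\tau\ge\delta/2$ on $Q$. So the field

$$\frac{\rho_jb}{\partial_{z_1}k_\tau}\,\partial_{z_1}$$

is $C^2$ and compactly supported. Its flow $\vartheta_\tau$ satisfies $\frac d{d\tau}(k_\tau\circ\vartheta_\tau)=0$. Let $\Phi$ act on the last coordinate, and extend $\Theta_j=\Phi\circ\vartheta_1^{-1}\circ\Phi^{-1}$ by the identity. Then

$$u_{j-1}\circ\Theta_j=u_j.$$

We check that $\Theta_j$ is good. Multiply the field generating $\Phi$ by a cutoff that is compactly supported in the chart and equals $1$ on the part of $Q$ over $\operatorname{supp}\rho_j$. By the choice of $r_2$, the resulting flow map $\tilde\Phi$ agrees with $\Phi$ on the support of the flow $\vartheta_\tau$, which lies in $\{|z|\le r_1\}$. Thus $\Theta_j=\tilde\Phi\circ\vartheta_1^{-1}\circ\tilde\Phi^{-1}$. Read as maps of the chart, all three factors are flow maps of compactly supported Lipschitz fields.

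Since $\Phi$ preserves volume, the Jacobian of $\Theta_j$ in the chart is $(\det D\vartheta_1^{-1})\circ\Phi^{-1}$, which is Lipschitz. Passing to Euclidean coordinates multiplies it by $(\upsilon\circ\Theta_j)/\upsilon$, where $\upsilon$ is the smooth positive volume density of the chart. So $\Theta_j$ is good, and $\Psi_*=\Psi_0\circ\Theta_1\circ\dots\circ\Theta_l$ proves the claim.

**Step 3: the sphere.** Suppose that $x\in E\cap\mathcal T$ is represented by $(g,s,y)$. Its stabilizer is $gH_yg^{-1}$, where $H_y$ is the stabilizer of $y$ in $H$. So $g^{-1}Hg\subset H_y\subset H$. The two outer groups are compact Lie groups with the same dimension and the same number of components, so all three are equal. Hence $y\in W^H$, and $y$ is a well-defined continuous function on $E\cap\mathcal T$.

Rescale the loop of Proposition 1(b) to a loop $\ell$ with $\delta F(\ell)\le-2\eta$ and $|\ell|\le C\eta$, where $C$ does not depend on $\eta$. Fix $\eta$ small enough for Step 2 and so that $\zeta=1$ on $\{|y|\le C\eta\}$. With $g$ the identity, define $\sigma_1$ in the coordinates $(s,y)$ as a cylinder closed by two cones:

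$$\{(s,\ell):|s|\le\eta\}\ \cup\ \{(\pm\eta,\tau\ell):0\le\tau\le1\}.$$

We may take $\beta,\zeta\ge0$. On the cylinder, $u_*-1\le\eta-2\eta$. On the lower cone, $u_*-1\le-\eta$. On the upper cone $b=2\eta$, so again $u_*-1\le-\eta$. Thus $\sigma_1$ lies in $E\cap\{u_*\le1-\eta\}$.

Put $\mathcal X=E\cap\{u_*<1\}$ and $O=\{x\in\mathcal X\cap\mathcal T:F(y)<0\}$. On the unit sphere we have $u_*=1+\delta\chi F$, so $\mathcal X\cap\{|x|=1\}\subset O$. Therefore the open sets

$$\mathcal X_\pm=O\cup\{x\in\mathcal X:\pm(|x|-1)>0\}$$

cover $\mathcal X$ and intersect in $O$. The halves $\{\pm s\ge0\}$ of $\sigma_1$ lie in $\mathcal X_\pm$, with common boundary $(0,\ell)$. So the Mayer–Vietoris map $H_2(\mathcal X)\to H_1(O)$ sends $[\sigma_1]$ to the class of this loop, up to sign. The map $y:O\to\{F<0\}\cap W^H$ sends that class to $[\ell]\ne0$. Hence $\sigma_1$ is not null-homotopic in $\mathcal X$.

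**Step 4: all scales.** The field $v_t$ generating $\Psi_*$ is supported in the annulus $\{3/4<|x|<3/2\}$, whose dyadic dilates are disjoint. So

$$\sum_{R\in\{1,2,4,\dots\}}R\,v_t(x/R)$$

is a Lipschitz field of the same cost. Let $\Psi$ be its flow map, and put $u=|\Psi|$. On the annulus of scale $R$ we have $u(x)=Ru_*(x/R)$, and outside all the annuli $u=|x|$. So $u$ is invariant and Lipschitz. The Jacobian $J_\Psi$ is Lipschitz and bounded above and away from zero.

The map $\Psi$ preserves each annulus, so $\{u<R\}=R\cdot\{u_*<1\}$. Thus $\sigma_R=R\sigma_1$ satisfies (c).

**Step 5: the exact density.** Split the locally Lipschitz function $u^2/2$ by a locally finite radial partition of unity with compact supports. Convolve the $j$-th piece with a radial mollifier of radius at most $1$, narrow enough to change it by at most $2^{-j}$ in the Hölder norm $C^{0,1/2}$. The sum is a smooth invariant function $U$ such that $U-u^2/2$ is bounded and $\frac12$-Hölder. Let $\nu$ have density proportional to $e^{-U}$.

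Then $\Psi_\#\nu=h\gamma$, where $h\circ\Psi$ is a constant multiple of $e^{u^2/2-U}/J_\Psi$. So $h$ is $\frac12$-Hölder and bounded above and away from zero. This gives (b).

It remains to transport $h\gamma$ to $\gamma$. Put $s_t=\sqrt{1-e^{-2t}}$ and $h_t(z)=\mathbb E\,h(e^{-t}z+s_tZ)$, with $Z\sim\gamma$. Writing $d_t=h(e^{-t}z+s_tZ)-h(e^{-t}z)$, Gaussian integration by parts gives

$$\nabla h_t=e^{-t}s_t^{-1}\,\mathbb E[d_tZ],\qquad\nabla^2h_t=e^{-2t}s_t^{-2}\,\mathbb E[d_t(ZZ^\top-I)].$$

We have $|d_t|\le C(s_t|Z|)^{1/2}$ and $h_t\ge\inf h>0$. Hence the field $w_t=-\nabla\log h_t$ satisfies

$$\sup|w_t|+\operatorname{Lip}w_t\le Ce^{-t}s_t^{-3/2},$$

which is integrable on $(0,\infty)$. The Ornstein–Uhlenbeck equation says that $h_t\gamma$ solves the continuity equation for $w_t$. These measures tend to $h\gamma$ as $t\to0$ and to $\gamma$ as $t\to\infty$. So the flow map $P$ of $w_t$ sends $h\gamma$ to $\gamma$. The finite residual flow $T=(P\circ\Psi)^{-1}$ satisfies (a). ∎

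## C Lower Bounds for Equivariant Flows

By Lemma 1, it suffices in each case to prove the bound on $W_2$.

### C.1 Proof of Theorem 1

Part 1 is Proposition 2(a). We prove part 2 with padding $V'$, which may be zero. Put $w=W_2(S_\#\gamma,\nu\otimes\gamma)$. Couple $(X,X')\sim\nu\otimes\gamma$ with $Z\sim\gamma$ so that $\mathbb E|(X,X')-S(Z)|^2=w^2$. Let $f$ be the $V$-component of $S$, let $\psi(x)=S^{-1}(x,0)$, and set

$$\Omega=\{|(X,X')-S(Z)|\le L^{-2}\},\qquad A_x=\{|(X,X')-(x,0)|\le L^{-2}\}.$$

On $A_x\cap\Omega$ we have $|Z-\psi(x)|\le2/L$. By (1), Proposition 3 applies with $\lambda=cL^{-2(n+\dim V')}$. Markov's inequality then gives $L^4w^2\ge\mathbb P(\Omega^c)\ge L^{-C}$, which proves part 2.

The lower bound in part 3 follows by taking $L=2^{D+1}$ for a flow of depth $D$. The upper bound follows from Theorem 4 with $K=C/\varepsilon$, since the target has bounded density and finite second moment. ∎

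### C.2 Proof of Theorem 2

Let $\rho$ be a measure on $\mathbb R^n$, $n>4$, with all moments finite. The empirical measure $\hat\rho_N$ of $N$ independent samples satisfies $\mathbb EW_2^2(\hat\rho_N,\rho)\le C_\rho N^{-2/n}$ (Fournier & Guillin, 2015, Theorem 1). A pivot forces $n\ge9$, so this applies to $\gamma$ and $\nu$. Comparing two independent samples and then fixing one of them, we find $z^*\in V^N$ with

$$\mathbb E\min_{\pi\in S_N}|Z-\pi z^*|^2\le CN^{1-2/n},\qquad Z\sim\gamma.$$

Apply the Lipschitz bound for $S$ to $z^*$ and its image under the transposition $(i\,j)$. This gives $|S(z^*)_i-S(z^*)_j|\le L|z_i^*-z_j^*|$. By Kirszbraun's theorem, there is an $L$-Lipschitz map $f_0:V\to V$ with $f_0(z_i^*)=S(z^*)_i$ for all $i$. The map $S-f_0^{\times N}$ is $2L$-Lipschitz and vanishes on the $S_N$-orbit of $z^*$. Therefore

$$\mathbb E|S(Z)-f_0^{\times N}(Z)|^2\le CL^2N^{1-2/n}.\tag{3}$$

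Since $S$ is $G$-equivariant and $\gamma$ is invariant, (3) also holds for each map $g^{-1}f_0(g\,\cdot)$. By convexity it holds for their average $f$, which is $G$-equivariant and $L$-Lipschitz. The same argument for $S^{-1}$ and $\nu^{\otimes N}$ gives a $G$-equivariant $L$-Lipschitz map $\psi$ satisfying the analogue of (3).

Put $Nw^2=W_2^2(\mu,\nu^{\otimes N})$, and couple $X\sim\nu^{\otimes N}$ with $Z\sim\gamma$ so that $\mathbb E|X-S(Z)|^2=Nw^2$. For an independent uniform index $I$, we have $X_I\sim\nu$, $Z_I\sim\gamma$ and

$$\|X_I-f(Z_I)\|_{L^2}+\|Z_I-\psi(X_I)\|_{L^2}\le CL(w+N^{-1/n}).$$

Apply Proposition 3 to $(X_I,Z_I)$, with $\lambda=cL^{-2n}$ and

$$\Omega=\{|X_I-f(Z_I)|\le1,\ |Z_I-\psi(X_I)|\le1/L\},\qquad A_x=\{|X_I-x|\le L^{-2}\}.$$

Markov's inequality gives $w+N^{-1/n}\ge L^{-C_1}$ for some constant $C_1$. If $N\ge(2L^{C_1})^n$, then $w\ge L^{-C_1}/2$. With Lemma 1, this proves the displayed bounds of the theorem.

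When $N\ge L^C$, the total variation is at least $1-1/e>1/2$. So error $1/2$ requires depth at least $c\log N-1$. Conversely, Theorem 1(3) gives a $G$-residual flow of depth $O(\log N)$ with error $1/(2N)$ on $\nu$. Applying it to each particle gives a $(G\times S_N)$-residual flow with error at most $1/2$. ∎

### C.3 Proof of Theorem 3

We may assume $r\ge1$. Let $B_j\subset\Lambda$ be the ball of radius $j$ about the origin.

**Step 1: the inverse is almost local.** Fix fields $z,z'$, and put $a_j=|(z-z')_{B_j}|^2$ and $\Delta=S(z)-S(z')$. For $j\ge2r$, let $z''$ equal $z$ on $B_j$ and $z'$ elsewhere. On $B_{j-r}$ we have $S(z'')=S(z)$. Off $B_{j-r}$, the value of $S(z'')$ is unchanged if we reset $z''$ to $z'$ on $B_{j-2r}$. Hence

$$L^{-2}a_j\le|S(z'')-S(z')|^2\le|\Delta_{B_j}|^2+L^2(a_j-a_{j-2r}).$$

With $\theta=1-L^{-4}$, this reads $a_{j-2r}\le\theta a_j+L^{-2}|\Delta_{B_j}|^2$. Iterating over $j=3r,5r,\dots$ gives

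$$|(z-z')_{B_r}|^2\le\sum_{i\in\Lambda}\omega_i|\Delta_i|^2,\qquad\omega_i=L^{-2}\sum_{t\in\mathbb Z_{\ge0}:\ i\in B_{(2t+3)r}}\theta^t.\tag{4}$$

The weights are at most $L^2$. They decay exponentially in the distance from $i$ to the origin, uniformly in the grid size.

**Step 2: a likely event.** Let $X\sim\nu^{\otimes N}$, and let $\mathcal Q$ be the event $\sum_{i\ne0}\omega_i|X_i|^2\le L^{-2}$. Choose a radius, depending only on $L,r,d$, beyond which the sites contribute at most $L^{-2}/4$ in expectation. With probability at least $1/2$ they contribute at most $L^{-2}/2$. The remaining sites are independent of these and bounded in number. Since $\nu$ has positive density, they also contribute at most $L^{-2}/2$ with probability bounded below. So $\mathbb P(\mathcal Q)\ge c(L,r,d)>0$, and $\mathcal Q$ is independent of $X_0$.

**Step 3: the obstruction.** Put $Nw^2=W_2^2(\mu,\nu^{\otimes N})$, and couple $X$ with $Z\sim\gamma$ so that $\mathbb E|X-S(Z)|^2=Nw^2$. After a uniformly random translation, the coupling is translation invariant. Then

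$$\mathbb E|X_0-S(Z)_0|^2=w^2,\qquad\mathbb E|(Z-S^{-1}X)_{B_r}|^2\le(2r+1)^dL^2w^2.$$

Take $\mathcal Z=V^{B_r}$, and let $f:\mathcal Z\to V$ be the output of $S$ at the origin. Let $\hat x$ be the field equal to $x$ at the origin and zero elsewhere, and put $\psi(x)=(S^{-1}\hat x)_{B_r}$. Both maps are $H$-equivariant. Set

$$\Omega=\{|X_0-S(Z)_0|\le1,\ |(Z-S^{-1}X)_{B_r}|\le1/L\},\qquad A_x=\mathcal Q\cap\{|X_0-x|\le L^{-2}\}.$$

On $A_x$, inequality (4) gives $|(S^{-1}X)_{B_r}-\psi(x)|^2\le2L^{-2}$. So $|Z_{B_r}-\psi(x)|\le3/L$ on $A_x\cap\Omega$. By (1) and Step 2, Proposition 3 applies to $(X_0,Z_{B_r})$ with some $\lambda=\lambda(L,r,d)>0$. Markov's inequality gives

$$\big(1+(2r+1)^dL^4\big)w^2\ge\mathbb P(\Omega^c)\ge\lambda^C,$$

so $w$ is bounded below independently of the grid size. ∎

## D Depth of $G$-Residual Flows

*Proof of Theorem 4.* Enlarge $K$ so that $K^2\ge n/\varepsilon$, and let $B$ be the closed ball of radius $K$ about the origin. Let $\alpha$ be $\gamma$ conditioned on $B$, and let $\alpha'$ be $\mu$ conditioned on $B\cap\{q\le K\}$. Both are invariant and have density at most $2K$. Also $\gamma\ge(1-\varepsilon)\alpha$ and $\mu\ge(1-\varepsilon)\alpha'$.

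The quadratic optimal coupling $\pi$ of $\alpha$ and $\alpha'$ is unique (Brenier, 1991), hence invariant. Its support is a cyclically monotone subset of $B\times B$. So there are convex $K$-Lipschitz functions $\varphi,\varphi'$ on $V$ with $y\in\partial\varphi(x)$ and $x\in\partial\varphi'(y)$ for all $(x,y)\in\operatorname{supp}\pi$. Averaging over $G$, we may assume that both are invariant.

**Step 1: a large bi-Lipschitz piece.** Put $M=2n(2K)^{n+1}/\varepsilon$. Let $A$ be the closed invariant set of points $x$ for which some $\xi$ satisfies

$$\varphi(v)\le\varphi(x)+\langle\xi,v-x\rangle+\tfrac M2|v-x|^2\qquad\text{for all }v.$$

At such a point $\partial\varphi(x)=\{\xi\}$. For $x,x'\in A$ with gradients $\xi,\xi'$, compare the supporting plane at $x$ with the paraboloid at $x'$ at the point $v=x'-(\xi'-\xi)/M$. Adding the symmetric inequality gives

$$|\xi-\xi'|^2\le M\langle\xi-\xi',x-x'\rangle.\tag{5}$$

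By (5), the map $x\mapsto x-\nabla\varphi(x)/M$ is $1$-Lipschitz on $A$. It moves points by at most $K/M$. It is also onto $V$, because a maximizer of $\varphi-\frac M2|\cdot-v|^2$ lies in $A$ and is sent to $v$. Therefore $\operatorname{vol}(A\cap B)\ge(1-1/M)^n\operatorname{vol}(B)$, and

$$\alpha(A^c)\le2K\cdot n(2K)^n/M=\varepsilon/2.$$

Define $A'$ from $\varphi'$ in the same way. The invariant compact set $\Gamma=\operatorname{supp}\pi\cap(A\times A')$ has $\pi(\Gamma)\ge1-\varepsilon$. By (5), the difference $(\Delta x,\Delta y)$ of any two of its points satisfies

$$\langle\Delta x,\Delta y\rangle\ge0,\qquad M^{-1}|\Delta x|\le|\Delta y|\le M|\Delta x|.$$

**Step 2: splitting into layers.** For $(x,y)\in\Gamma$, put $x_t=(1-t)x+ty$. Then

$$|\Delta x_t|\ge\max\{(1-t)|\Delta x|,\ t|\Delta y|\}\ge\omega(t)\max\{|\Delta x|,|\Delta y|\},$$

where $\omega(t)=\max\{\min(t,1-t),\,1/(2M)\}$. If $0<t'-t\le\omega(t)/4$, the map $x_t\mapsto(t'-t)(y-x)$ is therefore well defined, equivariant and $\frac12$-Lipschitz. Extend it to $V$ by Kirszbraun's theorem and average over $G$. The averaging does not change the prescribed values, so we obtain an equivariant layer sending $x_t$ to $x_{t'}$.

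Steps of this size cross $[0,1]$ in $O(\log M)$ layers. Their composition $S$ satisfies $S(x)=y$ on $\Gamma$. So $S_\#\gamma$ and $\mu$ both dominate $(1-\varepsilon)$ times the second marginal of $\pi|_\Gamma$. Hence $\mathrm{TV}(S_\#\gamma,\mu)\le1-(1-\varepsilon)^2\le2\varepsilon$. This proves the first claim.

**Step 3: comparison with an unconstrained flow.** We may assume $\varepsilon\le1/8$. Let $T'$ be a residual flow of depth $D$ with $\mathrm{TV}(T'_\#\gamma,\mu)\le\varepsilon$. The density $q'$ of $T'_\#\gamma$ is at most $2^{nD}$, so

$$\mu\{q>2^{nD+1}\}\le2\int(q-q')_+\le2\varepsilon.$$

Put $\varrho=2^D\sqrt{n/\varepsilon}$. The ball $B(T'(0),\varrho)$ has $\mu$-measure at least $1-2\varepsilon>1/2$, so it meets each of its images under $G$. The fixed point $x_*=\int_GgT'(0)\,dg$ is thus within $2\varrho$ of $T'(0)$, and $\mu\{|x-x_*|>3\varrho\}\le2\varepsilon$.

Translate $\mu$ by $-x_*$ and apply the first claim with error parameter $4\varepsilon$ and $K=\max(3\varrho,2^{nD+1})$. One more equivariant layer undoes the translation. The resulting flow has error at most $8\varepsilon$ and depth at most $C_n(D+\log(1/\varepsilon))$. ∎
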